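# Limits on improving the Implicit Function Theorem estimate for quadratic systems: A Complexity Threshold at $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness margin of a square system of real quadratic equations is the largest change of the right-hand side, in the infinity norm, for which a solution remains in a cube of radius $R$ about the nominal solution. Jindal, Chatterjee and Banavar derived a closed-form lower bound on this margin from the Implicit Function Theorem. This article studies how far that estimate can be improved. We choose units in which the norm of the inverse Jacobian and the coefficientwise bound on the second derivative equal one, so that the estimate is $1/2$ for $R\ge1$. For $R\le1+\sqrt2$, we characterize the systems on which the estimate is exact and recognize them in polynomial time. For every fixed rational $R>1+\sqrt2$, deciding whether the margin exceeds the estimate is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy. For $R\ge64$, it is just as hard to distinguish a margin of exactly $1/2$ from a margin of at least $R/32$. We give two applications. First, for $R\ge64$ and unless $\mathrm P=\mathrm{NP}$, every polynomial-time lower bound fails to beat the estimate on some systems whose margin is at least $R/16$ times larger. Second, a related obstruction holds for the domain of the Inverse Function Theorem, even for global diffeomorphisms.

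## 1 Introduction

The *Implicit Function Theorem* (ImFT) and the *Inverse Function Theorem* (IFT) guarantee that a regular solution of a system of equations survives small changes in the data. In power flow studies and related problems the equations are quadratic, and one needs to know how small is small enough. The relevant quantity is the *robustness margin*: the largest perturbation of the right-hand side under which the system remains solvable within its constraints.

Jindal et al. [1] used the mapping degree to bound this margin from below. Their estimate needs one matrix inversion and no optimization. They suggest that other homotopies, or more of the structure of the map, could give better bounds [1, Remark 3.6 and Section 5]. Among bounds that use only the same constants nothing can be gained, as the scalar map $x-x^2/2$ shows. This kind of sharpness is classical for theorems of Kantorovich type; see Wang [2]. It says nothing about methods that read all the coefficients of the system.

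Several such methods exist. Dvijotham, Nguyen and Turitsyn [3] construct solvability regions from Brouwer's theorem and certify their tightness in special cases. Dvijotham, Krishnamoorthy, Luo and Rapone [4] combine the degree with convex relaxations, and their bounds are often better in the experiments of [1]. They also ask for a direct hardness proof for the optimization problems that they relax.

Hardness results are known for neighboring questions. Poljak and Rohn [5] proved that checking robust nonsingularity is NP-hard, and Fu [6] showed that the real structured singular value is hard to approximate. Franek and Krčál [7] studied solvability under arbitrary continuous perturbations. Bürgisser and Cucker [8] classified surjectivity for functions computed by algebraic circuits with sign tests. Completeness results at the second level of the real hierarchy were developed by D'Costa et al. [9] and by Schaefer and Štefankovič [10]. To our knowledge, this literature neither classifies the robustness margin of square quadratic systems nor locates the onset of hardness relative to the ImFT estimate.

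In this article we show that, on large cubes, hardness begins exactly at the estimate of [1], and we find the cube size at which this starts. When the nominal branch of solutions ends at a fold, a distant branch may take over. At the perturbation size given by the estimate, this is possible only in a cube of radius greater than $1+\sqrt2$.

### 1.1 Contributions

All statements refer to square quadratic systems, the infinity norm and the normalization of Section 3. Algorithmic statements assume rational coefficients.

(i) For $R\le1+\sqrt2$, the estimate of [1] is exact if and only if the system contains a closed subsystem with extremal coefficient sums and coherent signs. This can be tested in polynomial time (Theorem 3.3).

(ii) For every fixed rational $R>1+\sqrt2$, deciding whether the margin exceeds the estimate is $\forall\exists\mathbb R$-complete (Theorem 3.4).

(iii) For rational $R\ge64$, it is $\forall\exists\mathbb R$-hard to distinguish a margin of at least $R/32$ from a margin equal to the estimate $1/2$ (Theorem 3.5). Under complexity assumptions, this limits polynomial-time bounds, bounds that call a global optimizer, and searches for better homotopies (Corollary 4.1).

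(iv) Exactness of the corresponding estimate for the IFT can be tested in polynomial time. However, for every fixed $\eta\in(0,2)$, it is $\forall\mathbb R$-hard to distinguish diffeomorphisms of $\mathbb R^n$ from maps on which that estimate is accurate to within $n^{-2+\eta}$ (Proposition 4.4 and Theorem 4.5).

### 1.2 Notations

We write $\|\cdot\|$ for the infinity norm and its induced norms, and $|\cdot|$ for the Euclidean norm. Set
$$\mathcal B_r=\{x:\|x\|<r\},\qquad \Omega_R=\{x:\|x\|\le R\},\qquad \mathcal I=[-\tfrac12,\tfrac12].$$
The vector of ones is $\mathbf 1$ and the identity matrix is $I$. The *weight* $\operatorname{wt}(f)$ of a polynomial is the sum of the absolute values of its coefficients. Rational numbers are encoded in binary, and reductions are polynomial-time many-one reductions.

## 2 Degree Theory and Real Complexity: Preliminaries

### 2.1 Properties of the degree

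Let $U\subset\mathbb R^n$ be bounded and open, let $f:\operatorname{cl}U\to\mathbb R^n$ be continuous, and let $u\notin f(\partial U)$. We use the following properties [11].

**(DEG-a)** If $\deg(f,U,u)\ne0$, then $u\in f(U)$.

**(DEG-b)** The degree is invariant under homotopies that avoid $u$ on $\partial U$. It is constant in $u$ on each connected component of $\mathbb R^n\setminus f(\partial U)$.

**(DEG-c)** If $f$ is linear and invertible and $0\in U$, then $\deg(f,U,0)=\pm1$.

### 2.2 The real polynomial hierarchy

**Definition 2.1.** The class $\forall\exists\mathbb R$ consists of the decision problems that reduce to the truth of a sentence $\forall a\in\mathbb R^k\ \exists y\in\mathbb R^m:\chi(a,y)$, where $\chi$ is a Boolean combination of polynomial inequalities with integer coefficients. The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ are defined by the corresponding quantifier patterns.

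One has $\mathrm{NP}\subset\exists\mathbb R$ and $\mathrm{coNP}\subset\forall\mathbb R$. The class $\forall\exists\mathbb R$ contains all of these, as well as $\Pi_2^p$.

**Theorem 2.2** (Bounded quantifiers [10]; see also [9]). *For integer polynomials $f$ of degree at most a suitable absolute constant, deciding*
$$\forall a\in[0,1]^k\ \exists y\in[0,1]^m:\ f(a,y)=0$$
*is $\forall\exists\mathbb R$-complete. With $k=0$ it is $\exists\mathbb R$-complete.*

**Theorem 2.3** (Separation). *Let a subset of $\mathbb R$ be defined by a formula $\forall a\,\exists y:\chi(r,a,y)$ with rational coefficients and degrees at most four. Every nonzero boundary point of this set has modulus at least $2^{-2^N}$, where $N$ is a fixed polynomial in the length of the formula.*

Indeed, quantifier elimination [12, Theorem 14.16] describes the set by univariate integer polynomials whose coefficients have at most exponentially many bits. A boundary point is a root of a nonzero one, and Cauchy's root bound applies.

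We use these results through the following normal form, proved in Appendix A.

**Lemma 2.4.** *It is $\forall\exists\mathbb R$-hard to decide sentences*
$$\forall a\in\mathcal I^k\ \exists y\in\mathbb R^m:\ q(a,y)=0,\tag{2.1}$$
*where $q=(q_1,\dots,q_\ell)$ consists of rational polynomials of degree at most two and $q_1=|y|^2-1$. With $k=0$ the problem is $\exists\mathbb R$-hard. If (2.1) is false, then*
$$\mu:=\max_{a\in\mathcal I^k}\min_{y\in\mathbb R^m}|q(a,y)|^2\ge2^{-2^N},\tag{2.2}$$
*where $N$ is a fixed polynomial in the length of the sentence.*

## 3 Limits on the Estimate for the ImFT

After a translation, the nominal solution and right-hand side are zero. Consider
$$F(x)=Lx+Q(x),\qquad [Q(x)]_e=x^\top Q_ex\quad(e=1,\dots,n),$$
with $L$ invertible, each $Q_e$ symmetric, and $Q\neq0$. As in [1, Problem 4.5], the robustness margin on a set $\Omega$ is
$$\rho(F,\Omega)=\sup\{r:\mathcal B_r\subset F(\Omega)\}.$$
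We abbreviate $\rho(F,\Omega_R)$ to $\rho(F,R)$. Define
$$M=\|L^{-1}\|,\qquad K=2\max_e\sum_{j,k}|[Q_e]_{jk}|.$$
The constant $K$ bounds $\|D^2F\|$ by the coefficient sums used in [1, Remark 4.9]. The factor $2$ is absent from the statement of [1, Theorem 4.6], but it is needed and is used in the example that follows it.

Replacing $F$ by $x\mapsto M^2K\,F(x/(MK))$ makes $M=K=1$. We call such a map *normalized*. This rescaling multiplies cube radii by $MK$ and margins by $M^2K$.

**Theorem 3.1** ([1, Theorem 4.6]). *If $F$ is normalized and $R>0$, then*
$$\rho(F,R)\ge\rho_0(R):=r-\tfrac12r^2,\qquad r=\min\{R,1\}.$$

Set $C=L^{-1}$, $B=-2Q$ and $v=2u$. The equation $F(x)=u$ becomes
$$2x=C\big(v+B(x)\big),\qquad B_e(x)=\sum_{j\le k}b_{ejk}x_jx_k.\tag{3.1}$$
Normalization means that $\|C\|=1$ and $\max_e\operatorname{wt}(B_e)=1$. We call $\operatorname{wt}(B_e)$ the weight of equation $e$.

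**Definition 3.2.** Form a directed graph with one vertex for each variable and one for each equation. Draw an arc $i\to e$ when $C_{ie}\ne0$, and an arc $e\to j$ when $x_j$ occurs in $B_e$. A nonempty vertex set, with variables $S$ and equations $E$, is *critical* if:

1. no arc leaves it;
2. $\sum_e|C_{ie}|=1$ for $i\in S$, and $\operatorname{wt}(B_e)=1$ for $e\in E$;
3. there are signs $\sigma_i,\tau_e\in\{\pm1\}$ such that $\sigma_iC_{ie}\tau_e\ge0$ and $\tau_eb_{ejk}\sigma_j\sigma_k\ge0$ for all $i,j,k\in S$ and $e\in E$.

**Theorem 3.3.** *Let $F$ be normalized and $R>0$.*

(a) *If $F$ has no critical set, then $\rho(F,R)>\rho_0(R)$.*

(b) *If $F$ has a critical set and $R\le1+\sqrt2$, then $\rho(F,R)=\rho_0(R)$.*

(c) *For rational $F$, the existence of a critical set can be decided in polynomial time.*

*Proof.* Let $r=\min\{R,1\}$ and $b=2r-r^2=2\rho_0(R)$.

*Claim 1: If $\|x\|=r$ and $v=2F(x)$, then $\|v\|\ge b$. If equality holds, there is a critical set with $v_e=b\tau_e$ on $E$.*

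Let $S=\{i:|x_i|=r\}$, and let $E$ consist of the heads of arcs from $S$. For $i\in S$, (3.1) gives
$$2r\le\sum_e|C_{ie}|\big(|v_e|+|B_e(x)|\big)\le\|v\|+r^2.$$
Suppose $\|v\|=b$, so that both inequalities are equalities. Put $\sigma_i=\operatorname{sign}x_i$ and $\tau_e=\operatorname{sign}v_e$. Then $\sum_e|C_{ie}|=1$, and whenever $C_{ie}\neq0$ we have
$$v_e=b\tau_e,\qquad B_e(x)=r^2\tau_e,\qquad \sigma_iC_{ie}\tau_e>0.$$
The second identity forces $B_e$ to have weight one and to contain only variables in $S$. It also forces every term of $B_e(x)$ to have sign $\tau_e$. This proves the claim.

*Claim 2: The component of $0$ in $\mathbb R^n\setminus F(\partial\mathcal B_r)$ is contained in $F(\mathcal B_r)$.*

On $\partial\mathcal B_r$ we have $\|Lx\|\ge r>r^2/2\ge\|Q(x)\|$. Thus the homotopy $Lx+\lambda Q(x)$, $0\le\lambda\le1$, does not vanish there, and (DEG-a)–(DEG-c) apply.

It follows that $\rho(F,R)\ge\min_{\|x\|=r}\|F(x)\|$. If there is no critical set, this minimum exceeds $b/2$ by Claim 1. This proves (a).

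*Claim 3: Suppose there is a critical set, $R\le1+\sqrt2$ and $\varepsilon>0$. If $v_e=(b+\varepsilon)\tau_e$ on $E$ and $v_e=0$ elsewhere, then (3.1) has no solution in $\Omega_R$.*

Let $x$ be such a solution and put $\xi_i=\sigma_ix_i$ for $i\in S$. Then
$$2\xi_i=b+\varepsilon+\sum_{j\le k}\pi_{ijk}\xi_j\xi_k,\qquad \pi_{ijk}=\sum_e|C_{ie}||b_{ejk}|.$$
For each $i\in S$, the numbers $\pi_{ijk}$ sum to one and are supported on $j,k\in S$. Let $\xi_*=\min_{i\in S}\xi_i$.

If $\xi_*\ge0$, then $2\xi_*-\xi_*^2\ge b+\varepsilon$. This is impossible, since $b$ is the maximum of $2\xi-\xi^2$ on $[0,R]$.

If $\xi_*<0$, every product $\xi_j\xi_k$ is at least $R\xi_*$, so
$$|\xi_*|(R-2)\ge b+\varepsilon.$$
Hence $R>2$, $b=1$ and $R(R-2)>1$. This means $R>1+\sqrt2$, a contradiction. The claim and (b) follow.

For (c), a critical set contains a strongly connected component with no outgoing arc, and that component is itself critical. It suffices to test these components. Condition 2 is a comparison of rational numbers. Condition 3 is a linear system over $\mathbb F_2$, with one equation for each nonzero coefficient. ∎

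On larger cubes the same question is much harder.

**Theorem 3.4.** *Fix a rational $R>1+\sqrt2$. Deciding whether a normalized rational map satisfies $\rho(F,R)>1/2$ is $\forall\exists\mathbb R$-complete, even when $L=I$.*

**Theorem 3.5.** *Given a sentence (2.1) and a rational $R\ge64$, one can construct in polynomial time a normalized rational map $F$ with $L=I$ such that:*

(a) *if the sentence is true, then $\rho(F,\Omega)\ge R/32$ for every $\Omega\supset\Omega_R$;*

(b) *if it is false, then $\rho(F,\Omega)=1/2$ for every $\Omega\supset\Omega_1$, including $\Omega=\mathbb R^n$.*

*The dimension $n$ is bounded by a polynomial in the length of the sentence, independently of $R$.*

Before proving these theorems, we construct the parts they share. Every equation below has the form $2x_i-B_i(x)=v_i$, with $B_i$ a quadratic form of weight at most one. Right-hand sides are indexed by their unknowns.

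The first part produces a jump at the value of the estimate. For $T>2$ and $\alpha=2/T$, consider
$$2p_1-p_1p_2=v_1,\qquad 2p_2-\alpha p_1^2-(1-\alpha)p_1p_2=v_2.\tag{3.2}$$
Throughout, $t$ denotes the linear form $-p_1/T$.

**Lemma 3.6.** *System (3.2) has the following properties.*

(a) *If $v_1=v_2>1$, it has exactly one real solution, and that solution has $t=1$.*

(b) *As $(v_1,v_2)\to(1,1)$, it has a solution tending to $(-T,\,2+1/T)$.*

(c) *If $|v_1|,|v_2|\le T/6$, it has a solution with $1/2\le t\le2$ and $|p_2|\le3$.*

(d) *Its only critical set is the whole system, and all signs of that set are $+1$.*

*Proof.* The system is equivalent to $2p_2=\alpha p_1^2+(1-\alpha)(2p_1-v_1)+v_2$ together with
$$\phi(p_1):=p_1\big[\alpha p_1^2+2(1-\alpha)p_1+v_2-(1-\alpha)v_1-4\big]+2v_1=0.$$
If $p_1\ne0$, then $p_2=2-v_1/p_1$. For $v_1=v_2=1+\varepsilon$,
$$\phi(p_1)=\big((p_1-1)^2+\varepsilon\big)(\alpha p_1+2).$$
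This gives (a). At $\varepsilon=0$ the root $-T$ is simple, which gives (b).

For (c), write
$$\frac{\phi(p_1)}{p_1}=(t-1)(2Tt+4)+v_2-\Big(1-\alpha+\frac\alpha t\Big)v_1.$$
For $1/2\le t\le2$, the terms containing $v$ have total modulus at most $T/2$. The first term equals $-(T+4)/2$ at $t=1/2$ and $4T+4$ at $t=2$. There is therefore a root in between, and it has $|p_2|\le7/3$.

For (d), both equations have weight one and contain both variables. Since $L=I$, we have $\tau_i=\sigma_i$. The term $p_1p_2$ forces $\sigma_2=1$ in the first equation and $\sigma_1=1$ in the second. ∎

The second part represents the existential quantifier. A witness for (2.1) may disappear under perturbation, so we use least squares minimizers, which persist.

**Lemma 3.7.** *Let $\psi:\mathbb R^m\to\mathbb R^\ell$ be $C^1$, with $|\psi(y)|\ge2$ when $|y|=2$. Suppose that scalars $\theta_1,\theta_2$ and vectors $c_1,c_2$ satisfy*
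$$\delta:=|\theta_1|+|\theta_2|+|c_1|+|c_2|+\min_{|y|\le2}|\psi(y)|\le\tfrac19.$$
*Then the system*
$$\theta_1y+D\psi(y)^\top w=c_1,\qquad(1+\theta_2)w-\psi(y)=c_2$$
*has a solution with $|y|<2$ and $|w|^2\le12\delta$.*

*Proof.* Let $y$ minimize
$$\frac{|\psi(y)+c_2|^2}{2(1+\theta_2)}+\frac{\theta_1}2|y|^2-c_1^\top y$$
over $|y|\le2$. The last two terms have total modulus at most $2\delta$ on this ball. Comparison with a minimizer of $|\psi|$ gives
$$|\psi(y)+c_2|^2\le\delta^2+8(1+\delta)\delta\le9\delta\le1.$$
Hence $|\psi(y)|<2$, so $y$ is an interior point. Put $w=(\psi(y)+c_2)/(1+\theta_2)$. The first equation is then the stationarity condition, and $|w|^2\le(9/8)^2\cdot9\delta\le12\delta$. ∎

Now fix a sentence (2.1) and rationals $R>T>1+\sqrt2$. Then
$$\beta:=\frac2T+\frac1{T^2}<1.$$
For a polynomial $f$ of degree at most two, let $\hat f$ be the quadratic form obtained by multiplying its linear terms by $t$ and its constant term by $t^2$. Introduce unknowns $a\in\mathbb R^k$, $s\in\mathbb R$, $y\in\mathbb R^m$ and $w\in\mathbb R^\ell$. Write $\theta=2-2s/T$ and consider
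$$\begin{aligned}
2a&=v_a,&&\text{(3.3a)}\\
2s-\beta s^2&=v_s,&&\text{(3.3b)}\\
\theta y+\kappa\,(D_y\hat q)^\top w-t^2\mathbf 1&=v_y,&&\text{(3.3c)}\\
\theta w+\kappa\,(tw-\hat q)-t^2\mathbf 1&=v_w.&&\text{(3.3d)}
\end{aligned}$$
At $\kappa=0$, these equations have weight at most $\beta$. Choose a rational $\kappa\in(0,1]$ so small that their weights remain below one. Require also that, in each equation, the term containing $\kappa$ has modulus at most $1/4$ whenever $|t|\le2$ and $\|(a,y,w)\|\le T+5$. Such a $\kappa$, like the small constants chosen later, is computed in polynomial time from the weights involved. Set
$$\nu=(v_s,v_y,v_w)+\mathbf 1.$$

**Lemma 3.8.** *One can compute in polynomial time a rational $\Gamma>0$ for which the following hold.*

(a) *Suppose (2.1) is true, $1/2\le t\le2$, and $\lambda:=\|(v_a,v_s,v_y,v_w)\|\le1/\beta$. Then (3.3) has a solution with*
$$|s|<R,\qquad\|(y,w)\|\le\max\{2,\ \lambda+t^2+\tfrac14\},\qquad|w|^2\le\Gamma d,$$
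*where $d=\max\{|t-1|,\ \|\nu\|,\ \operatorname{dist}(a,\mathcal I^k)\}$ and the distance is in the infinity norm.*

(b) *Suppose (2.1) is false and $a^*$ attains the maximum in (2.2). If $t=1$, $v_a=2a^*$ and $\nu=0$, then every real solution of (3.3) has $|w|^2\ge\kappa^2\mu/16$.*

*Proof.* The roots of (3.3b) are $s_\pm=(1\pm\sqrt{1-\beta v_s})/\beta$. Define
$$\Gamma_1=\frac{3+4m+4\ell}{\kappa}+3\sum_i\operatorname{wt}(q_i),\qquad d_0=\min\Big\{\frac14,\ R-T,\ \frac1{9\Gamma_1}\Big\},$$
and let $\Gamma=\max\{12\Gamma_1,\ \ell(T+5)^2/d_0\}$. We prove (a) in two cases.

*Case $d\ge d_0$.* Take $s=s_-$. Then $|s|\le|v_s|\le1/\beta<T/2$, so $\theta>1$. Dividing (3.3c) and (3.3d) by $\theta$ gives a fixed point equation for $(y,w)$. By the choice of $\kappa$, its right-hand side maps the cube of radius $\lambda+t^2+1/4\le T+5$ into itself. Brouwer's theorem gives a solution in that cube, and $|w|^2\le\ell(T+5)^2\le\Gamma d$.

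*Case $d<d_0$.* Take $s=s_+$. Since $s_+=T$ at $v_s=-1$,
$$|s-T|=\frac{|v_s+1|}{\sqrt{1-\beta v_s}+\sqrt{1+\beta}}\le d.$$
Thus $|s|<R$ and $|\theta|\le d$. After division by $\kappa$, equations (3.3c) and (3.3d) are those of Lemma 3.7, with
$$\psi=\hat q(t,a,\cdot),\quad\theta_1=\frac\theta\kappa,\quad\theta_2=t-1+\frac\theta\kappa,\quad c_1=\frac{v_y+t^2\mathbf 1}\kappa,\quad c_2=\frac{v_w+t^2\mathbf 1}\kappa.$$
On $|y|=2$ we have $|\psi|\ge4-t^2\ge2$. The entries of $c_1$ and $c_2$ have modulus at most $4d/\kappa$.

Choose $a^0\in\mathcal I^k$ with $\|a-a^0\|\le d$, and $y^0$ with $q(a^0,y^0)=0$. Then $|y^0|=1$. Each quadratic monomial changes by at most $3d$ between $(1,a^0,y^0)$ and $(t,a,y^0)$, so $|\psi(y^0)|\le3d\sum_i\operatorname{wt}(q_i)$. Altogether $\delta\le\Gamma_1d\le1/9$. Lemma 3.7 gives a solution with $|y|<2$ and $|w|^2\le12\Gamma_1d\le4/3$.

For (b), the roots of (3.3b) are $T$ and $-T/(2T+1)$, so $0\le\theta<3$. Equation (3.3d) reads $(\theta+\kappa)w=\kappa q(a^*,y)$, and the bound follows. ∎

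*Proof of Theorem 3.4.*

**Membership.** Since $F(\Omega_R)$ is compact, the numbers $r\ge0$ satisfying
$$\forall u\ \exists x:\quad\|u\|\le\tfrac12+r\ \Rightarrow\ \big(\|x\|\le R\text{ and }F(x)=u\big)\tag{3.4}$$
form the interval $[0,\rho(F,R)-1/2]$. By Theorem 2.3, $\rho(F,R)>1/2$ if and only if (3.4) holds at $r=2^{-2^{N'}}$, for a polynomially bounded $N'$. This number is defined by $N'$ squarings, using additional universally quantified variables.

**Construction.** Choose a rational $T$ with
$$\max\{1+\sqrt2,\ \sqrt{2R-1}\}<T<R.$$
Given (2.1), form (3.2) and (3.3). With $N$ as in (2.2), choose a polynomially bounded $J$ such that
$$h_*:=8^{1-2^J}<\frac{\kappa^2\,2^{-2^N}}{16\,\Gamma}.$$
With $h_0:=t$, add the equations
$$2h_j-t^2-\tfrac14h_{j-1}^2=v_{h_j},\qquad j=1,\dots,J.\tag{3.5}$$
Their weights are below one. If $t=1$ and $\|v_h\|\le1$, induction gives $8^{1-2^j}\le h_j\le3/2$. Equality holds on the left when $v_h=-\mathbf 1$.

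Let $\Sigma$ be the sum, over the scalar equations in (3.3b)–(3.3d), of the left-hand side plus one. Thus $\Sigma=\mathbf 1^\top\nu$ on solutions. Put
$$\Psi=\frac{|w|^2}\Gamma-h_J-\Sigma,$$
and add the last equation
$$2z-(2R-1)t^2-\kappa_1\hat\Psi=v_z.\tag{3.6}$$
Since $2R-1<T^2$, we can choose a rational $\kappa_1>0$ so that (3.6) has weight below one and $|\kappa_1\hat\Psi|\le1$ on $\Omega_R$. These equations define a normalized map $F$ with $L=I$.

*If (2.1) is false, then $\rho(F,R)=1/2$.* For $\varepsilon>0$, take
$$v_1=v_2=1+\varepsilon,\quad v_a=2a^*,\quad\nu=0,\quad v_h=-\mathbf 1,\quad v_z=1.$$
Then $\|v\|=1+\varepsilon$. By Lemma 3.6(a), every real solution has $t=1$, and hence $h_J=h_*$. Also $\Sigma=0$, so Lemma 3.8(b) gives $\Psi>0$. Equation (3.6) becomes $2(z-R)=\kappa_1\Psi>0$. Thus no solution lies in $\Omega_R$.

*If (2.1) is true, then $\rho(F,R)>1/2$.* Otherwise there is a sequence of right-hand sides $v^{(i)}$, none solvable in $\Omega_R$, converging to some $v$ with $\|v\|\le1$.

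Suppose first that $(v_1,v_2)\ne(1,1)$. Only the equations (3.2) have weight one. By Lemma 3.6(d) and Claim 1 in the proof of Theorem 3.3, the segment from $0$ to $v/2$ avoids $F(\partial\mathcal B_1)$. By Claim 2 there, all right-hand sides near $v$ are solvable in $\mathcal B_1$. This is a contradiction.

Suppose next that $(v_1,v_2)=(1,1)$. We construct solutions for large $i$, writing $o(1)$ for quantities that vanish as $i\to\infty$. Take the solution of (3.2) from Lemma 3.6(b). Then $t\to1$ and eventually $\|p\|<R$, because $T<R$ and $2+1/T<1+\sqrt2$. Since $1/\beta>1$, Lemma 3.8(a) applies. It gives
$$|s|<R,\qquad\|a\|\le\tfrac12+o(1),\qquad\|(y,w)\|\le\tfrac94+o(1)<R.$$
Every entry of $\nu$ is at least $-o(1)$, so $|w|^2/\Gamma\le d\le\Sigma+o(1)$. By continuity, (3.5) gives $\|h\|\le3/2+o(1)$ and $h_J\ge h_*-o(1)$. All these unknowns are bounded and $t\to1$, so
$$\hat\Psi=\Psi+o(1)\le-h_*+o(1).$$
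Finally, (3.6) gives
$$2R-3-o(1)\le2z\le2R-\kappa_1h_*+o(1).$$
For large $i$ the solution lies in $\Omega_R$, again a contradiction. ∎

In this proof the margin may exceed $1/2$ only slightly. To obtain a large gap, we need a final test that tolerates large perturbations of its own equations. We use the following device, which is in the spirit of Valiant's representation of polynomials by determinants [13].

**Lemma 3.9.** *Let $\Pi(X)$ be a rational polynomial of bounded degree with no constant term. Let $\omega$ be a further unknown and let $\gamma\in(0,1]$ be rational. In polynomial time one can construct equations of weight $\gamma$ for new unknowns $g$, and a quadratic form $\Pi^\sharp(X,\omega,g)$, with these properties:*

(a) *The equations determine $g$ as a polynomial in $(X,\omega,v_g)$.*

(b) *On their solutions, $\Pi^\sharp=\omega\Pi(X)+W(X,v_g)$, where the polynomial $W$ does not involve $\omega$ and $W(X,0)=0$.*

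(c) *If $\gamma=1/R$ and $\|(X,\omega,v_g)\|\le R$, then $\|g\|\le R$.*

*Proof.* For each term $cX_{j_1}\cdots X_{j_r}$ of $\Pi$, introduce a separate chain
$$g_0=\omega,\qquad2g_i-\gamma g_{i-1}X_{j_i}=v_{g_i}\quad(1\le i<r).$$
Let this term contribute $c(2/\gamma)^{r-1}g_{r-1}X_{j_r}$ to $\Pi^\sharp$. Successive substitution gives (a) and (b). For (c), use $|g_i|\le(|v_{g_i}|+|g_{i-1}|)/2$. ∎

*Proof of Theorem 3.5.*

**Construction.** Let $T=R/2\ge32$, and form (3.2) and (3.3). Add unknowns $a'\in\mathbb R^k$ and $\omega\in\mathbb R$, with equations
$$2a'=v_{a'},\qquad2\omega+\tfrac12\omega^2-Tt^2=v_\omega.\tag{3.7}$$
The last equation has weight $1/2+1/T$.

Let $\Sigma_2$ be the sum, over the scalar equations in (3.3b)–(3.3d), of $(\text{left-hand side}+1)^2$. Thus $\Sigma_2=|\nu|^2$ on solutions. Define a quartic polynomial in $X=(p_1,a,a',s,y,w)$ by
$$P=(t-1)^2+\Sigma_2+\sum_{j=1}^k\big(a_j^2+(a'_j)^2-\tfrac14\big)^2-\frac{|w|^4}{\Gamma^2}.$$
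Apply Lemma 3.9 to $\Pi=tP$ with $\gamma=1/R$. Finally add
$$2\xi-\omega\zeta=v_\xi,\qquad2\zeta-2t\zeta+\tfrac12\xi\zeta-\kappa_2\Pi^\sharp=v_\zeta.\tag{3.8}$$
Choose a rational $\kappa_2>0$ so that the last equation has weight at most one and $|\kappa_2\Pi^\sharp|\le1$ on $\Omega_R$. The resulting map is normalized and has $L=I$. Since $\deg\Pi\le5$, its dimension is bounded as claimed.

Eliminating $\xi$ from (3.8) gives
$$\tfrac14\omega\zeta^2+\big(2-2t+\tfrac14v_\xi\big)\zeta=Z,\qquad Z:=v_\zeta+\kappa_2W+\kappa_2\omega tP.\tag{3.9}$$

**True sentences.** Let $\|v\|\le T/8$, that is, $\|u\|\le R/32$. Lemma 3.6(c) gives a solution of (3.2) with $1/2\le t\le2$ and $\|p\|\le R$. Since $1/\beta\ge T/3$, Lemma 3.8(a) applies. It yields $\|X\|\le R$ and $|w|^4\le\Gamma^2d^2$.

If $|a_j|>1/2$, then $0<|a_j|-\tfrac12\le a_j^2+(a'_j)^2-\tfrac14$. The first three terms of $P$ therefore sum to at least $d^2$, and $P\ge0$.

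Next, $Tt^2+v_\omega\in[T/8,\,33T/8]$. The roots
$$\omega=-2\pm\sqrt{4+2(Tt^2+v_\omega)}$$
of (3.7) thus have opposite signs, and both satisfy $1\le|\omega|\le R$. Since $W$ does not involve $\omega$, we can choose the root for which
$$\omega\,(v_\zeta+\kappa_2W)\ge0.$$
Together with $tP\ge0$, this gives $\omega Z\ge0$. By Lemma 3.9(c), $\|g\|\le R$, so
$$|Z|=|v_\zeta+\kappa_2\Pi^\sharp|\le T/8+1\le T/4.$$
The roots of (3.9) have product $-4Z/\omega\le0$. They are therefore real, and one of them satisfies $\zeta^2\le T/|\omega|$. For this root, $|\zeta|\le R$ and $|\omega\zeta|\le\sqrt{TR}\le R$. Hence $|\xi|\le R$ as well. The whole solution lies in $\Omega_R$, which proves (a).

**False sentences.** For $\varepsilon>0$, take
$$v_1=v_2=1+\varepsilon,\quad v_a=2a^*,\quad v_{a'_j}=\sqrt{1-4(a_j^*)^2},\quad\nu=0,$$
and set all remaining right-hand sides to zero. Then $\|v\|=1+\varepsilon$. Any real solution has $t=1$, $W=0$ and $\omega\ne0$. By Lemma 3.8(b), it also has $P=-|w|^4/\Gamma^2<0$. Equation (3.9) becomes $\zeta^2=4\kappa_2P<0$, so no real solution exists. With Theorem 3.1, this proves (b). ∎

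**Remark 3.10.** Some comments on the scope of these theorems follow.

(a) The hard instances satisfy $\|D^2F\|=K=1$, because of the first equation in (3.2). Their hardness is not caused by overestimating the second derivative.

(b) For $1+\sqrt2<R<64$, we claim no gap that is independent of the dimension.

(c) For normalized maps with $L=I$, one always has $\rho(F,R)\le R+R^2/2$. The estimate of [1] therefore has approximation ratio $O(R^2)$ on large cubes, while Theorem 3.5 makes ratios below $R/16$ hard. We do not determine the optimal order between these two.

(d) The results concern the worst case over all quadratic systems. They do not exclude improvements for special families such as power flow equations.

(e) The sign condition in Theorem 3.3 is related to the tightness results of [3]. Testing criticality on strongly connected components is familiar from monotone polynomial systems [14].

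## 4 Applications

### 4.1 Robustness Certificates for Quadratic Systems

Fix a rational $R\ge64$. Call a test on normalized rational maps *improving* if it accepts only maps with $\rho(F,R)>1/2$ and accepts every map with $\rho(F,R)\ge R/32$. This asks very little. The test must certify some gain over the estimate of [1], however small, and only when the true margin is at least $R/16$ times that estimate.

**Corollary 4.1.**

(a) *There is no polynomial-time improving test unless $\mathrm P=\forall\exists\mathbb R$, which would imply $\mathrm P=\mathrm{NP}$.*

(b) *Allow an exact oracle for the feasibility of nonconvex quadratic constraints. If an improving test runs in polynomial time with this oracle, then every problem in $\forall\exists\mathbb R$ can be decided in polynomial time with it.*

(c) *Unless $\forall\exists\mathbb R=\exists\forall\mathbb R$, no improving test consists of the truth of an $\exists\forall$ sentence constructed from $F$ in polynomial time.*

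(d) *Let $R$ be part of the input and fix a positive integer $c$. Unless $\mathrm P=\forall\exists\mathbb R$, no polynomial-time algorithm returns a number $\tilde\rho$ with $\tilde\rho\le\rho(F,R)\le2^{n^c}\tilde\rho$.*

*Proof.* An improving test applied to the map of Theorem 3.5 decides (2.1). This gives (a) and (b). In (c) it gives $\forall\exists\mathbb R\subset\exists\forall\mathbb R$, and taking complements gives equality. For (d), let $n_0$ be the bound on the dimension in Theorem 3.5 and take $R=2^{n_0^c+6}$. Then $\tilde\rho>1/2$ exactly when the sentence is true. ∎

Part (c) covers criteria that assert the existence of a preconditioner, a domain or a homotopy for which certain inequalities hold at all points. The only requirement is that the criterion can be written as a sentence in polynomial time.

**Example 4.2.** The system in [1, Example 4.8] has quadratic part $(x_1^2,x_2^2)$ and nominal Jacobian
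$$L\approx\begin{pmatrix}3.72&-3\\2&2.48\end{pmatrix}.$$
Its graph is strongly connected, so the only candidate for a critical set is the whole graph. Multiplying the four conditions $\sigma_iC_{ie}\tau_e>0$ gives $\prod_{i,e}C_{ie}>0$. However, $L^{-1}$ has three positive entries and one negative entry. By Theorem 3.3(a), the estimate is strictly below the margin on every cube about the nominal point. This agrees with the numerical improvements reported in [1].

**Example 4.3.** Taking $T=5/2$ in (3.2) gives
$$F(x)=\big(x_1-\tfrac12x_1x_2,\ \ x_2-\tfrac25x_1^2-\tfrac1{10}x_1x_2\big).$$
By Lemma 3.6(a), $\rho(F,R)=1/2$ for $1\le R<5/2$. The cubic $\phi$ always has a real root, so $\rho(F,\mathbb R^2)=\infty$. The estimate is thus exact on these cubes and infinitely conservative without constraints.

### 4.2 Estimating the Domain of the Inverse Function

The margin allows a change of branch, whereas the IFT asks for a single smooth branch. Let $\rho_{\rm inv}(F)$ be the supremum of those $r$ for which $F$ maps an open neighborhood of $0$ diffeomorphically onto $\mathcal B_r$. For normalized $F$, [1, Corollary 3.5] gives the first inequality in
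$$\tfrac12\le\rho_{\rm inv}(F)\le\rho(F,\mathbb R^n).$$

**Proposition 4.4.** *A normalized map has $\rho_{\rm inv}(F)=1/2$ if and only if it has a critical set. For rational maps this can be decided in polynomial time.*

*Proof.* We use the claims in the proof of Theorem 3.3. On $\mathcal B_1$ we have $\|C\,DQ(x)\|\le\|x\|<1$. Hence $F$ is injective there and has nonsingular Jacobian. If there is no critical set, Claims 1 and 2 give
$$\rho_{\rm inv}(F)\ge\min_{\|x\|=1}\|F(x)\|>\tfrac12.$$

Conversely, suppose an inverse branch through $0$ exists on $\mathcal B_r$ for some $r>1/2$. By Claim 1 and connectedness, it maps $\mathcal B_{1/2}$ into $\mathcal B_1$. By continuity, it maps a slightly larger cube into $\Omega_2$. Theorem 3.3(b) then excludes a critical set. ∎

An inverse-polynomial improvement is nevertheless hard to certify.

**Theorem 4.5.** *Fix $\eta\in(0,2)$. For normalized rational maps with $L=I$, it is $\forall\mathbb R$-hard, and hence coNP-hard, to distinguish between:*

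(a) *$F$ is a diffeomorphism of $\mathbb R^n$, so that $\rho_{\rm inv}(F)=\infty$;*

(b) *$\rho_{\rm inv}(F)\le\rho(F,\mathbb R^n)\le\tfrac12+n^{-2+\eta}$.*

*Proof.* Take $q(y)$ from Lemma 2.4 with $k=0$. Deciding that $q$ has no real zero is $\forall\mathbb R$-hard, and every zero has $|y|=1$. With $x_0:=0$ and $J\ge2$, consider
$$2x_j-x_{j-1}^2=v_j\quad(1\le j\le J),\qquad2a=v_a\in\mathbb R^m.$$
Apply Lemma 3.9 with $\gamma=1$ to
$$\Pi=\tfrac12x_J-\tfrac1{32}x_J^2-\kappa_3x_J^2|q(2a)|^2,$$
and add the equation $2\omega-\Pi^\sharp=v_\omega$. At $\kappa_3=0$ its weight is $9/16$. Choose a rational $\kappa_3>0$ that keeps the weight at most one. After eliminating $g$, the last equation is
$$\Big[2\big(1-\tfrac18x_J\big)^2+\kappa_3x_J^2|q(2a)|^2\Big]\,\omega=v_\omega+W.\tag{4.1}$$

If $q$ has no zero, the bracket is positive everywhere. Every unknown is then a uniquely determined smooth function of $v$, and (a) holds.

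Suppose that $q(y^*)=0$, and let $0<\varepsilon\le1$. If every $v_j$ equals $1+2\varepsilon$, the numbers $d_j=x_j-1$ satisfy
$$d_0=-1,\qquad d_j=d_{j-1}+\varepsilon+\tfrac12d_{j-1}^2.$$
This increasing sequence has at most $2\varepsilon^{-1/2}+1$ terms in $[-\sqrt\varepsilon,\sqrt\varepsilon]$. For each $i\ge0$, it has at most $2^{1-i}\varepsilon^{-1/2}+1$ terms in each of the two intervals where $2^i\sqrt\varepsilon\le|d|\le2^{i+1}\sqrt\varepsilon$. It therefore exceeds $7$ after $O(\varepsilon^{-1/2})$ steps. Hence there is an absolute constant $c_0$ such that $x_J\ge8$ when $\varepsilon=c_0/J^2\le1$.

By the intermediate value theorem, some common value $v_1=\dots=v_J\in[0,1+2\varepsilon]$ gives $x_J=8$. Take also $v_a=y^*$, $v_g=0$ and $v_\omega=1$. Equation (4.1) becomes $0=1$. Thus $\rho(F,\mathbb R^n)\le1/2+c_0/J^2$.

The dimension is $n=J+n_1$, where $n_1$ is polynomially bounded and independent of $J$. Take $J$ to be the larger of $n_1$ and a sufficiently large constant depending on $\eta$. Then $c_0/J^2\le4c_0/n^2\le n^{-2+\eta}$, and (b) holds. ∎

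## 5 Conclusion

For normalized square quadratic systems in the infinity norm, the difficulty of improving the estimate of [1] changes at cube radius $1+\sqrt2$. Up to that radius, a polynomial-time test decides whether the estimate is exact. At every larger rational radius, deciding whether it can be improved is $\forall\exists\mathbb R$-complete. From radius $64$ on, the problem stays hard when the available improvement is a factor proportional to the radius. For the IFT, an improvement by more than $n^{-2+\eta}$ is hard to certify even for global diffeomorphisms.

It remains open whether the gap in Theorem 3.5 can be raised to order $R^2$, whether the exponent $2$ in Theorem 4.5 is optimal, and whether similar obstructions occur within the AC power flow equations.

## Appendix A Proof of Lemma 2.4

Start from a sentence in Theorem 2.2 and shift the universal variables to $\mathcal I^k$. Enforce each condition $0\le y_j\le1$ by a new unknown $y'_j$ and the equation $(y'_j)^2=y_j-y_j^2$. Introduce unknowns for the successive partial products in each monomial of $f$. Their defining equations have degree at most two, and $f=0$ becomes linear in them.

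Suppose there are now $m'$ existential unknowns. On every solution with $a\in\mathcal I^k$, they all lie in $[-1,1]$. Add one more unknown and require that the squares of all existential unknowns sum to $(m')^2$. This does not affect solvability. Rescaling these unknowns by $1/m'$ turns the last equation into $|y|^2-1=0$. The same construction applies when $k=0$.

Since $|q(a,y)|\ge|y|^2-1$, the minimum in (2.2) is attained and depends continuously on $a$. The maximum is therefore attained too, and $\mu>0$ exactly when (2.1) is false. The formula
$$\forall a\in\mathcal I^k\ \exists y:\ |q(a,y)|^2\le r$$
defines the set $[\mu,\infty)$, so Theorem 2.3 gives (2.2). ∎
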